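# Range-only Circumnavigation of an Agile Target That Is Slow Only on Average: The Critical RMS Radial Speed

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how far the peak-speed hypothesis in range-only circumnavigation can be relaxed to a bound $V$ on the root-mean-square (RMS) speed of the target. A planar vehicle with speed $v$ and turn-rate limit $\bar\omega$ has *lost* the target whenever their distance exceeds the desired radius by more than a given tolerance. We show that if $V>(\sqrt7/4)v\approx0.661v$, every deterministic range-only controller loses some target permanently. That target has peak speed at most $3v$ and acceleration at most $10v\bar\omega$. Conversely, for any fixed peak speed, we design a sampled controller whose lost fraction of time is at most $(1+\sqrt2)V^2/v^2+O(\bar\omega^{-1/3})$. It needs the RMS bound only for the radial velocity, and under that hypothesis the factor $1+\sqrt2$ is optimal. Thus, if peak speed $3v$ is allowed and the turn-rate and acceleration limits may be arbitrarily large, the critical RMS radial speed is exactly $\sqrt{\sqrt2-1}\,v\approx0.644v$. With bearing measurements it is $v$. For the full speed, the critical value lies between the two constants above, and its exact value remains open.

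## I. Introduction

A circumnavigating vehicle must circle a target at a prescribed distance, so it must first of all stay near the target. What can be guaranteed depends on the available measurements and on the assumed motion of the target.

If the relative position is measured, vector field guidance achieves stand-off tracking [2], and a turn-limited pursuer can reach a speed-bounded evader under an explicit condition on its turn rate [3]. If the vehicle measures the range and its own position, it can localize and encircle a slowly drifting target [4].

If only the range is measured, stationary targets are treated in [5], [6]. Sliding mode laws for moving targets are analyzed in [7] and [8, Sec. 5.2]. Dong, You, Xie, and Hu [1] give a Proportional Derivative (PD)-like controller whose steady-state error decreases as its gains increase. These results for moving targets assume that the target is slower than the vehicle at every instant. In fact, the gain conditions of [1, Proposition 2] imply a peak speed below $v/2$.

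However, an experiment in [1, Sec. VI-A] goes beyond this hypothesis. A handheld target is left at rest, moved slowly, and suddenly translocated, and the vehicle recovers its orbit. Such a target is slow only on average. This raises the question of whether the PD-like controller, or any improvement of it, can be guaranteed to recover when fast motions are repeated.

We show that no deterministic range-only controller has such a guarantee once the RMS speed reaches two thirds of the vehicle speed, provided that the target may be fast and agile in bursts. The target can then keep the vehicle beyond any prescribed distance forever. By contrast, bearing measurements give recurrent recovery for every RMS speed below $v$, and range measurements suffice for every peak speed below $v$.

Several earlier ideas are relevant. Range-only observability is studied in [9] for constant-velocity targets, and adversarial tracking with imprecise positions in [10]. Closest in spirit is minimax adaptive control, where a disturbance spends energy to hide a parameter [11], including the sign of a scalar state whose magnitude is measured [12]. Here the hidden parameter is a moving point on a circle. Our estimator is online gradient descent with a drifting comparator [13]. Revealing hidden information in stages comes from repeated games [14], and the Möbius flow in the Appendix is familiar from coupled oscillators [15]. To our knowledge, the average-speed thresholds below are new.

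The contributions are the following.

- (a) A sampled range-only controller is given whose lost fraction of time is at most $(1+\sqrt2)V^2/v^2+O(\bar\omega^{-1/3})$, for targets of fixed peak speed and RMS radial speed at most $V$.
- (b) No deterministic range-only controller improves the factor $1+\sqrt2$ against targets with peak speed $3v$ and acceleration $10v\bar\omega$.
- (c) If the full speed of these targets obeys the RMS bound, the factor is still at least $16/7$. With bearing measurements, the optimal factor is $1$.

Section II states the problem. Sections III and IV present and analyze the controller. Section V constructs the escaping targets, Section VI compares the sensing and speed hypotheses, and Section VII concludes.

## II. Problem Formulation

Identify the plane with $\mathbb C$ and write $x\cdot y=\operatorname{Re}(x\bar y)$. As in [1], the target and the vehicle obey

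$$\dot p_o=v_o,\quad \dot v_o=a_o,\qquad\quad \dot p=vu,\quad u=e^{i\theta},\quad \dot\theta=\omega. \tag{1}$$

A *target* is a path with $|v_o|\le\bar v_o$ and bounded $a_o$. The peak speed $\bar v_o$ may exceed $v$.

Write $p_o-p=dn$, where $d\ge0$ is the range and $n=e^{i\psi}$ is the bearing. The radial velocity of the target is $v_r=n\cdot v_o$. When $d=0$, take $n$ arbitrary and set $v_r=0$. When $d>0$,

$$\dot d=v_r-v\,n\cdot u. \tag{2}$$

**Definition 1.** A *range-only controller* with limit $\bar\omega$ is a deterministic causal map from nonnegative $(v+\bar v_o)$-Lipschitz range signals to measurable turn rates with $|\omega|\le\bar\omega$. For every target, each closed-loop solution on a compact interval $[0,t]$ is assumed to extend to $[0,\infty)$.

Such a controller may have unlimited memory and may use $\dot d$. It may also know its initial pose, and hence its position at all times. The PD-like controller of [1] is an example.

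Fix a desired radius $r_d>0$ and a tolerance $\epsilon>0$. Put $D=r_d+\epsilon$ and define the *lost time*

$$L(T)=\big|\{t\in[0,T]:d(t)>D\}\big|.$$

Circumnavigation with error at most $\epsilon$ requires $d\le D$, so lower bounds on $L$ apply to that task. Our upper bounds concern only this one-sided requirement.

We consider the hypothesis

$$\limsup_{T\to\infty}\frac1T\int_0^Tg(t)\,dt\le V^2 \tag{3}$$

in two cases:

- **(R)** $g=v_r^2$, which bounds the disturbance in (2) along the closed-loop solution;
- **(S)** $g=|v_o|^2$, which bounds the full speed and implies (R).

Our objective is to find

$$F(V)=\inf_{\text{controllers}}\ \sup\ \limsup_{T\to\infty}\frac{L(T)}{T}. \tag{4}$$

The infimum allows every finite $\bar\omega$. The supremum is over all targets and closed-loop solutions that satisfy (3). We write $F_R$ and $F_S$ for the two cases, so that $F_S\le F_R$.

## III. Controller Design

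The controller estimates the first two moments of the bearing. It chooses a heading on which the target must either let the range fall or spend energy. In this section and the next,

$$\lambda=2-\sqrt2,\qquad \gamma=\tfrac12-\tfrac14\lambda^2=\sqrt2-1,\qquad \lambda-\tfrac14\lambda^2=\tfrac12. \tag{5}$$

### A. The heading rule

Let $\mathcal K\subset\mathbb C^2\cong\mathbb R^4$ be the convex hull of $\{(n,n^2):|n|=1\}$. For $\xi=(m,M)\in\mathcal K$, a real number $s$, and a unit vector $u$, define

$$\ell(\xi;s,u)=s^2+\tfrac12+2s\,m\cdot u+\tfrac12M\cdot u^2. \tag{6}$$

This function is affine in $\xi$ and equals $(s+n\cdot u)^2$ at $\xi=(n,n^2)$. By (2), that value is $(v_r/v)^2$ when $\dot d=vs$.

Let $a=m/|m|$, with $a=1$ if $m=0$. Define $\vartheta\in[0,\pi/4]$ by

$$\cos\vartheta=\max\{|m|,1/\sqrt2\}.$$

Of the two headings $u=ae^{\pm i\vartheta}$, let $u(\xi)$ be one with the larger value of $M\cdot u^2$.

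**Lemma 1.** For all $\xi\in\mathcal K$ and $s\in\mathbb R$,

$$\ell(\xi;s,u(\xi))\ge\gamma+\lambda s. \tag{7}$$

*Proof:* See Appendix A. ∎

### B. The sampled controller

Set

$$\eta=\Big(\frac{v}{\bar\omega\epsilon}\Big)^{1/3},\qquad h=\frac{\epsilon\eta^2}{v},\qquad d_k=d(kh),\qquad \xi_0=0.$$

Round $k$ is the interval $[kh,(k+1)h]$. It is *active* if $d_k>r_d+\epsilon/2$.

In an active round, the vehicle turns to $u_k=u(\xi_k)$ by the shorter way at full rate, and then travels straight. At the end of the round it computes

$$s_k=\frac{d_{k+1}-d_k}{vh},\qquad \xi_{k+1}=\Pi_{\mathcal K}\Big(\xi_k-\eta\big(2s_ku_k,\ \tfrac12u_k^2\big)\Big), \tag{8}$$

where $\Pi_{\mathcal K}$ is the Euclidean projection.

In an inactive round, $\xi_{k+1}=\xi_k$ and any turn rate with $|\omega|\le\bar\omega$ may be applied. For instance, the saturated PD-like law of [1] can be kept near the orbit. Headings are found by integrating $\omega$, so the controller is coordinate-free.

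## IV. Lost Time under the Proposed Controller

The following bound does not depend on the acceleration of the target.

**Proposition 1.** Suppose that $\bar\omega$ is large enough that $\eta\le v/(4(v+\bar v_o))$. Under the controller of Section III, every target and every $T\ge0$ satisfy

$$L(T)\le\frac{1+\sqrt2}{v^2}\int_0^Tv_r^2\,dt+C\eta T+C\,\frac{d(0)+\epsilon}{v}, \tag{9}$$

where $C$ depends only on $\bar v_o/v$.

*Proof:* Choose units with $v=1$, and let $C$ denote constants depending only on $\bar v_o$. Put

$$n_k=n(kh),\qquad \zeta_k=(n_k,n_k^2),\qquad \ell_k=\ell(\,\cdot\,;s_k,u_k),\qquad S_k=|\xi_k-\zeta_k|^2.$$

Then $S_k\le8$ and $|s_k|\le1+\bar v_o$.

**Step 1**: we bound the energy of an active round from below.

During the round, $p_o-p$ moves by at most $(1+\bar v_o)\epsilon\eta^2<\epsilon/2<d_k$. Hence $d>0$ throughout, and

$$|n(t)-n_k|\le2(1+\bar v_o)h/d_k\le C\eta^2. \tag{10}$$

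The turn takes time at most $\pi/\bar\omega=\pi\eta h<h$. By (2), the mean of $v_r$ over the round therefore differs from $s_k+n_k\cdot u_k$ by at most $C\eta$. The Cauchy–Schwarz inequality gives

$$\frac1h\int_{kh}^{(k+1)h}v_r^2\,dt\ge\ell_k(\zeta_k)-C\eta. \tag{11}$$

**Step 2**: we replace the true bearing by the estimate.

The vector multiplied by $\eta$ in (8) is the gradient of the affine function $\ell_k$, and its norm is at most $C$. Projection does not increase the distance to $\zeta_k\in\mathcal K$. Moreover, $|\zeta_{k+1}-\zeta_k|\le C\eta^2$ by (10). Thus

$$S_{k+1}\le S_k-2\eta\big(\ell_k(\xi_k)-\ell_k(\zeta_k)\big)+C\eta^2.$$

By Lemma 1, every active round satisfies

$$\ell_k(\zeta_k)\ge\gamma+\lambda s_k+\frac{S_{k+1}-S_k}{2\eta}-C\eta. \tag{12}$$

**Step 3**: we sum over all rounds.

Let $\chi$ equal $0$ on $[0,D-\epsilon/2]$ and $1$ on $[D,\infty)$, and be linear in between. Put $\chi_k=\chi(d_k)$. In every round,

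$$\int_{kh}^{(k+1)h}v_r^2\,dt\ge\chi_k\Big[\gamma h+\lambda(d_{k+1}-d_k)+\frac{h}{2\eta}(S_{k+1}-S_k)\Big]-C\eta h. \tag{13}$$

For active rounds this follows from (11), (12), and $0\le\chi_k\le1$. For inactive rounds, $\chi_k=0$.

Consider the storage function

$$U_k=\lambda\int_0^{d_k}\chi(x)\,dx+\frac{h}{2\eta}\chi_kS_k\ge0.$$

Since $\chi(d(t))$ varies by at most $C\eta^2$ within a round, (13) implies

$$\int_{kh}^{(k+1)h}v_r^2\,dt\ge\gamma\int_{kh}^{(k+1)h}\chi(d(t))\,dt+U_{k+1}-U_k-C\eta h.$$

Sum over the complete rounds in $[0,T]$, and use $\chi(d)=1$ for $d>D$. An incomplete round adds at most $h\le\epsilon$ to $L(T)$. Since $U_0\le\lambda d(0)+4\epsilon\eta$ and $1/\gamma=1+\sqrt2$, we obtain (9). ∎

In particular, if (3) holds with $V<\sqrt{\sqrt2-1}\,v$ and $\bar\omega$ is large, the vehicle is within distance $D$ for a positive fraction of time.

## V. Escape from an Arbitrary Range-only Controller

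From now on, the constants depend on the case:

$$\text{(R)}:\ \lambda=2-\sqrt2,\ \ \gamma=\sqrt2-1;\qquad\quad \text{(S)}:\ \lambda=\tfrac12,\ \ \gamma=\tfrac7{16}.$$

In both cases, $\gamma=1/2-\lambda^2/4$.

**Proposition 2.** Let $\bar v_o\ge3v$. Fix either case, a range-only controller with limit $\bar\omega>0$, an initial vehicle pose, and an initial target position. For all $D,V>0$ and $\delta\in(0,1)$, there are a target starting at rest, a closed-loop solution, and a constant $B$ such that

$$|v_o|\le3v,\qquad |a_o|\le10v\bar\omega,\qquad \int_t^{t'}g\le V^2(t'-t)+B\quad\text{for all }0\le t<t', \tag{14}$$

and

$$\liminf_{T\to\infty}\frac{L(T)}T\ge(1-\delta)\min\Big\{1,\frac{V^2}{\gamma v^2}\Big\}. \tag{15}$$

If $V^2>\gamma v^2$, they can be chosen so that $d(t)>D$ for all sufficiently large $t$.

The bound (14) is stronger than (3), because it controls the average over every long window.

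The target repeats an episode with two main stages. It first opens the range while keeping every bearing consistent with the measurements. It then gives the distance back slowly, with two candidate bearings left in case (R) and one in case (S). In case (R), the uniform distribution and the chosen pair are both equality cases of (7).

**Lemma 2.** Let $v=\bar\omega=1$ and $\bar v_o\ge3$. There is a constant $C_0$, depending only on $D$, with the following property. Suppose that a closed-loop solution ends at $t_0$ with the target at rest and $d(t_0)\le D+1$. For every $N\ge1$, the target and the solution can be continued for a time $T\in[N,7N+C_0]$, with $|v_o|\le3$ and $|a_o|\le10$, so that:

- (i) at $t_0+T$ the target is at rest and $d\ge D+1$;
- (ii) $\int_{t_0}^{t_0+T}g\le\gamma T+C_0$;
- (iii) $d>D$ after the first $C_0$ time units of the episode, and throughout the episode if $d(t_0)=D+1$.

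*Proof:* See Appendix B. ∎

*Proof of Proposition 2:* Choose units with $v=\bar\omega=1$. Take $N>\max\{1,C_0\}$ and set

$$\gamma'=\gamma+C_0/N,\qquad \kappa=\max\{1,\gamma'/V^2\}.$$

The target performs episodes from Lemma 2 and rests between them. The first starts at the first time $\sigma_1$ at which $d\le D+1$. If episode $j$ starts at $\sigma_j$ and lasts $T_j$, let $\sigma_{j+1}$ be the first time $t\ge\sigma_j+\kappa T_j$ at which $d(t)\le D+1$. If a starting time does not exist, the target rests forever, eventually $d>D$, and all claims follow. Assume therefore that every $\sigma_j$ is finite.

**Step 1**: we verify (14).

The energy on $[\sigma_j,\sigma_{j+1}]$ is at most $\gamma'T_j\le V^2(\sigma_{j+1}-\sigma_j)$. A window meets at most two of these intervals partially. Hence (14) holds with $B=2\gamma'(7N+C_0)$.

**Step 2**: we bound the lost time.

At least $T_j-C_0$ of the first $\kappa T_j$ time units after $\sigma_j$ are lost, and so is all the remaining time before $\sigma_{j+1}$. Since the numbers $\kappa T_j$ are bounded,

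$$\liminf_{T\to\infty}L(T)/T\ge(1-C_0/N)/\kappa.$$

The right side tends to $\min\{1,V^2/\gamma\}$ as $N\to\infty$. This proves (15).

If $V^2>\gamma$, take $N$ so large that also $\kappa=1$. By (i) and continuity, every episode after the first starts with $d=D+1$. By (iii), $d>D$ from the end of the first episode onward. ∎

## VI. Comparison of Sensing and Speed Hypotheses

We now combine the two bounds and compare them with bearing sensing and with a peak-speed hypothesis.

**Proposition 3.** Fix $r_d,\epsilon,V>0$.

(a) If $\bar v_o\ge3v$, then

$$\min\Big\{1,\frac{16}7\frac{V^2}{v^2}\Big\}\le F_S(V)\le F_R(V)=\min\Big\{1,(1+\sqrt2)\frac{V^2}{v^2}\Big\}.$$

(b) If $\bar v_o\ge3v$ and the controllers in (4) may also measure the bearing, then the value of (4) is $\min\{1,V^2/v^2\}$ in both cases.

(c) If $\bar v_o<v$, there is a range-only controller under which every target satisfies $d(t)\le D$ for all sufficiently large $t$.

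*Proof:* Part (a) follows from Propositions 1 and 2. For the other parts, take $v=1$.

For the upper bound in (b), use $u_k=n_k$ in the active rounds. Then (12) is replaced by

$$\ell_k(\zeta_k)=(s_k+1)^2\ge1+2s_k.$$

Steps 1 and 3 of the proof of Proposition 1 apply with $\gamma=1$, $\lambda=2$, and the terms in $S_k$ omitted.

For the lower bound in (b), scale also to $\bar\omega=1$ and start an episode with the dash in Step 1 of Appendix B. The target then moves away along the fixed ray given by its current bearing. It reaches speed $1$ in unit time, keeps that speed for time $N$, and stops in unit time, with constant acceleration in both transitions. Whatever the vehicle does, the range falls by at most $1$ after the dash. This episode has the properties in Lemma 2 with $\gamma=1$ and $g=|v_o|^2$, so the proof of Proposition 2 applies.

For (c), we use the mechanism behind [1], [7]. Let

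$$\omega=c(\dot d+q),\qquad q=\frac{1-\bar v_o}{2},\qquad c\ge\max\Big\{\frac4{qr_d},\frac{2\pi}\epsilon\Big\}.$$

On an interval where $d\ge r_d$, we have $|\dot\psi|\le2/r_d$ and

$$\dot\theta-\dot\psi\le c\big(\bar v_o-\cos(\theta-\psi)+q\big)+2/r_d.$$

The right side is negative near multiples of $2\pi$, so $\theta-\psi$ increases by at most $2\pi$ on the interval. Integrating the control law gives $c(\Delta d+q\Delta t)\le2\pi+2\Delta t/r_d$, and hence $\Delta d\le\epsilon-q\Delta t/2$. Thus $d\le r_d$ at some time, and $d\le r_d+\epsilon$ afterwards. ∎

Table I lists the critical value of each speed bound, above which the minimax lost fraction equals one and below which it is less than one.

**Table I.** Critical speeds. The RMS rows assume $\bar v_o\ge3v$.

| Bounded quantity | Range only | Range and bearing |
|---|---|---|
| Peak speed | $v$ | $v$ |
| RMS radial speed | $\sqrt{\sqrt2-1}\,v$ | $v$ |
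| RMS speed | between $\sqrt{\sqrt2-1}\,v$ and $(\sqrt7/4)v$ | $v$ |

## VII. Conclusion

We have studied how far the peak-speed hypothesis of [1] can be replaced by an average one. For agile targets that may burst at three times the vehicle speed, deterministic range-only control multiplies the minimax lost fraction by exactly $1+\sqrt2$ under an RMS radial bound, until that fraction reaches one. Above the resulting critical speed, no gain, filter, or memory can guarantee a return to the orbit.

For the full RMS speed, our bounds on the critical value differ by less than three percent, and we have not closed this gap. The lower bounds also do not cover targets whose acceleration is small compared with $v\bar\omega$.

## Appendix

### A. Proof of Lemma 1

Write $\xi=(\mathbb En,\mathbb En^2)$ for a random unit vector $n$. Completing the square in $\ell=\mathbb E(s+n\cdot u)^2$ gives

$$\ell(\xi;s,u)-\lambda s=\big(s+m\cdot u-\tfrac\lambda2\big)^2+H(u)-\tfrac14\lambda^2,\qquad H(u)=\operatorname{Var}(n\cdot u)+\lambda\,m\cdot u.$$

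The two candidate headings have the same value of $m\cdot u$, so $u(\xi)$ is one with the larger $H$. It suffices to show that the average $\bar H$ of their two values is at least $1/2$.

The variances $\Sigma_1$ of $n\cdot a$ and $\Sigma_2$ of $n\cdot(ia)$ sum to $y=1-|m|^2$. Since $\vartheta\le\pi/4$,

$$\bar H=\Sigma_1\cos^2\vartheta+\Sigma_2\sin^2\vartheta+\lambda|m|\cos\vartheta\ge y\sin^2\vartheta+\lambda|m|\cos\vartheta.$$

**Case (a)**: $|m|\ge1/\sqrt2$. By (5),

$$\bar H\ge y^2+\lambda(1-y)=(y-\lambda/2)^2+\tfrac12.$$

**Case (b)**: $|m|<1/\sqrt2$. Since $\lambda>1/2$,

$$\bar H\ge\tfrac12+|m|\big(\lambda/\sqrt2-|m|/2\big)\ge\tfrac12.\qquad∎$$

### B. Proof of Lemma 2

A prescribed range signal determines the response of the controller, and hence $u$ and $p$. For any bearing function $n=e^{i\psi}$, the path $p_o=p+dn$ produces that same signal. We may therefore build the range first and choose the bearing afterwards. The velocity of the resulting target is

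$$v_o=u+(\dot d+ib)n,\qquad b=d\dot\psi. \tag{16}$$

The expectations below serve only to select one deterministic path.

**Step 1**: we dash away and make every bearing possible.

From $t_0$, the target moves in the fixed direction $n(t_0)$. It accelerates uniformly to speed $2$ in unit time, keeps that speed for time $D+12$, and brakes uniformly to rest in unit time. Call the final time $t_1$. Projection on $n(t_0)$ shows that $d\ge d(t_0)-1/4$ throughout and that $d(t_1)\ge D+12$. Since the target is at rest, $|\dot d(t_1)|\le1$ and $|b(t_1)|\le1$.

Now prescribe the range. Bring $\dot d$ linearly to zero in unit time, reaching a range $d_*\ge D+11$. Hold this range for time $2\pi d_*+1$, and call the final time $t_2$. The duration $t_2-t_0$ is bounded in terms of $D$.

Any terminal values $n(t_2)$ and $b(t_2)\in[-1,1]$ can be attained on $[t_1,t_2]$, as follows. Ramp $\dot\psi$ linearly to zero in the first time unit, and from zero to its terminal value in the last. In between, rotate through the remaining angle, which can be taken of size at most $\pi$, with a triangular rate profile. This gives $|b|\le1.1$ and $|\dot b|\le2$. We fix the terminal values in Step 5.

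**Step 2**: we define the range in the two main stages.

The stages are $[t_2,t_3]$, of length $N$, and $[t_3,t_4]$, of length at most $6N$. In each we specify below a random bearing $n(t)$ whose mean $m(t)$ depends causally on $(d,u)$. It will satisfy $|\dot m|\le1/d$ and $|s|\le5/4$, where

$$s=\lambda/2-m\cdot u.$$

Let $t_*$ be the start of the stage, and put $\tau=1/(20N)$ and $\beta(t)=\min\{1,\max\{0,t-t_*-\tau\}\}$. Prescribe

$$\dot d(t)=(1-\beta(t))\,\dot d(t_*)+\beta(t)\,s(t-\tau), \tag{17}$$

where the last term is zero when $\beta=0$. Because of the delay, (17) determines the signals on successive intervals of length $\tau$, for any causal controller.

As long as $d\ge1$, the function $s$ is $2$-Lipschitz within each stage. Hence $|\dot d|\le5/4$ and $|\ddot d|\le9/2$. The error $\rho=\dot d-s$ satisfies $|\rho|\le5/2$, and $|\rho|\le2\tau$ after the first $1+\tau$ time units of a stage. Over both stages,

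$$\int|\rho|\,dt\le5(1+\tau)+14N\tau<6. \tag{18}$$

By (2),

$$\mathbb Ev_r^2=(\lambda/2+\rho)^2+\operatorname{Var}(n\cdot u)\le\tfrac14\lambda^2+\operatorname{Var}(n\cdot u)+4|\rho|. \tag{19}$$

**Step 3**: we open the range.

Let $n(t_2)$ be uniform on the unit circle, and put $y=1-|m|^2$ and $W=dy$. We claim that on $[t_2,t_3]$,

$$\dot W=y(\lambda/2+\rho),\qquad \mathbb Eg\le\gamma+\min\{\lambda\dot W,\ 0.18\}+5|\rho|. \tag{20}$$

**Case (R)**: keep $n$ constant. Then $m=0$, $W=d$, and $\operatorname{Var}(n\cdot u)=1/2$. By (19), $\mathbb Eg\le\gamma+\lambda^2/2+4|\rho|$. Since $\lambda^2/2=\lambda(\dot W-\rho)<0.18$, the claim follows.

**Case (S)**: let $n$ solve

$$\dot z=-\frac{u-\bar uz^2}{2d}. \tag{21}$$

Substitution gives $v_o=(\dot d+n\cdot u)n$, so the motion is radial and $g=v_r^2$. Every complex solution of (21) satisfies

$$\frac{\mathrm d}{\mathrm dt}(1-|z|^2)=(1-|z|^2)\,\frac{z\cdot u}{d}. \tag{22}$$

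Thus the flow preserves the unit circle and the closed unit disc. It is also holomorphic in the initial value. By the mean value property, $m=\mathbb En$ is the solution of (21) starting from $0$, and $\mathbb En^2=m^2$. In particular, $|\dot m|\le1/d$ and

$$\operatorname{Var}(n\cdot u)=\tfrac12+\tfrac12m^2\cdot u^2-(m\cdot u)^2=y/2.$$

By (22), $\dot W=y(\dot d+m\cdot u)=y(1/4+\rho)$. By (19),

$$\mathbb Eg\le\tfrac1{16}+\tfrac y2+4|\rho|\le\tfrac7{16}+\tfrac y8+4|\rho|.$$

Since $y/8=\lambda(\dot W-y\rho)<0.18$, this proves (20).

In both cases, (18) and (20) give $d\ge W\ge d_*-6\ge D+5$. Hence the condition $d\ge1$ in Step 2 never fails on this stage.

**Step 4**: we give the distance back slowly.

Let $t_4$ be the first time after $t_3$ at which $d=D+4$, or $t_3+6N$ if that is earlier. At $t_3$ we narrow the distribution of the bearing, without increasing the expected energy of the first stage.

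**Case (R)**: define $\alpha\in(0,\pi/2)$ by $\sin^2\alpha=\lambda/2$. By averaging over unit vectors $a$, there is a pair of constant bearings $ae^{\pm i\alpha}$ whose mean energy on $[t_2,t_3]$ is at most the uniform mean. Keep these two bearings constant, with equal probabilities. Then $m=a\cos\alpha$ and $|s|\le\lambda/2+\cos\alpha<5/4$. With $x=a\cdot u$, the variance of $n\cdot u$ is $(\lambda/2)(1-x^2)$, and

$$\operatorname{Var}(n\cdot u)+\lambda\,m\cdot u=\tfrac\lambda2(1-x^2+2x\cos\alpha)\le\tfrac\lambda2(1+\cos^2\alpha)=\lambda-\tfrac14\lambda^2=\tfrac12.$$

Moreover, $\lambda^2/4+\operatorname{Var}(n\cdot u)\le\lambda^2/4+\lambda/2<\gamma-0.03$.

**Case (S)**: keep one bearing path whose energy on $[t_2,t_3]$ is at most the mean, and continue it by (21). Then $m=n$ and the variance is zero. Again $\operatorname{Var}(n\cdot u)+\lambda m\cdot u\le1/2$ and $\lambda^2/4+\operatorname{Var}(n\cdot u)<\gamma-0.03$.

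In both cases, the first of these inequalities is equivalent to $\lambda^2/4+\operatorname{Var}(n\cdot u)\le\gamma+\lambda s$. Therefore (19) gives

$$\mathbb Eg\le\gamma+\min\{\lambda\dot d,\ -0.03\}+5|\rho|\quad\text{on }[t_3,t_4]. \tag{23}$$

**Step 5**: we select the target and stop it.

Integrate (20) and (23). If $d(t_4)=D+4$, use the first entries of the minima. They contribute

$$\lambda\big(W(t_3)-d_*+D+4-d(t_3)\big)\le0.$$

Otherwise, use the second entries, which contribute $0.18N-0.03\cdot6N=0$. By (18), one of the remaining bearing paths satisfies

$$\int_{t_2}^{t_4}g\le\gamma(t_4-t_2)+30. \tag{24}$$

Choose this path, and use its values at $t_2$ in Step 1.

On $[t_1,t_4]$, the functions $\dot d$ and $b$ are continuous, and

$$d\ge4,\qquad |\dot d|\le5/4,\qquad |\ddot d|\le9/2,\qquad |b|\le1.1,\qquad |\dot b|\le2.$$

In the main stages, the last two bounds hold because $b=0$ in case (R) and $b=\sin(\psi-\theta)$ in case (S). Thus $|\dot d+ib|\le2$, and (16) gives

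$$|v_o|\le3,\qquad |a_o|\le1+|\ddot d|+|\dot b|+2|\dot\psi|<10.$$

Finally, the target brakes uniformly to rest in unit time. The range falls by at most $5/2$, so it stays above $D+1$. This proves (i). The episode spends a time bounded in terms of $D$ outside $[t_2,t_4]$, and $g\le9$ there. Together with (24), this gives (ii) and the bounds on $T$. Property (iii) follows from the range bounds in Steps 1, 3, and 4. ∎
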